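\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rA}{\rho\mathcal{A}_0}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hal}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}

\title{Global Energy Shaping Control of an Inverted Flexible Pendulum on a Cart:
the One--Mode Model and the Damped Elastica under Moderate Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flexible pendulum that buckles under gravity can be balanced by moving the cart to which it is clamped. Gandhi, Borja and Ortega proved this locally, for a one--mode model without beam friction, with convergence subject to a detectability hypothesis. We propose a static energy shaping controller that makes the upright position, with the cart at the origin of an unbounded track, globally asymptotically and locally exponentially stable. For the one--mode model this holds for every buckling load and every level of beam friction. It also holds, with no modal truncation, for the geometrically exact inextensible planar beam with positive Kelvin--Voigt damping, when the load is between $1$ and $\pi/2$ times the critical one. This range contains the prototype of those authors. The gains acting on the beam obey explicit inequalities, and the gain acting on the cart must be sufficiently small. We also show that, for light beams, the potential energy shaping on which the design rests becomes impossible at $1.83$ times the critical load.
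\end{abstract}

\section{Introduction}
\label{sec1}

Balancing a slender beam that cannot carry its own load is a demanding problem in the control of underactuated systems. A single force must act on infinitely many degrees of freedom, and the beam has to be lifted from buckled equilibria that are far from the target. Patil and Gandhi \cite{PG} derived, and validated experimentally, a one--mode model of such a beam on a cart. For this model Gandhi, Borja and Ortega \cite{GBO} designed a PID around two passive outputs, following \cite{DON}. Their main result \cite[Proposition 2]{GBO} gives Lyapunov stability of the upright position when beam friction is neglected, and local asymptotic stability if a certain output is detectable. Friction is excluded because the design reverses the sign of the beam energy. Moreover, no choice of gains makes that controller global, because the buckled equilibria persist in closed loop (Remark \ref{rem:pid}).

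Romero, Donaire and Ortega \cite{RDO} obtained global results for PID controllers of this type. These require a radially unbounded shaped potential or an injective gradient of the unactuated potential, and do not cover the buckled beam. Franco, Astolfi and Rodriguez y Baena \cite{FAR} combined energy shaping of the flexible pendulum with adaptive disturbance compensation, and soft inverted pendulums are studied in \cite{DS,NAIR}. All these works use finite--dimensional models. For distributed models with large deflections, local boundary stabilization is proved in \cite{RL}, and decay of small solutions of a damped inextensible cantilever in \cite{DW}. We are not aware of a global stabilization result for the distributed, buckled beam on a cart.

The aim of this paper is to obtain one, and to treat the model of \cite{GBO} by the same argument. We prove global asymptotic and local exponential stability in two cases:
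\begin{itemize}
\item for the model of \cite{GBO}, with arbitrary beam friction and no detectability hypothesis;
\item for the heavy elastica with tip mass and positive Kelvin--Voigt damping, from every initial condition of finite energy, when the load is between $1$ and $\pi/2$ times the critical load.
\end{itemize}
The controller differs from the PID of \cite{GBO}. It keeps the sign of the beam energy, so friction is helpful, and adds to it a function of the horizontal moment of mass. The key step is to show that a \emph{saturated} choice of this function leaves the elastica with a single equilibrium. A slow outer loop then recovers the cart.

Several of our tools are borrowed. Potential energy shaping goes back to \cite{TA}, the passive outputs are those of \cite{DON,GBO}, and it is shown in \cite{RDO} that they can be obtained without feedback linearization. The disappearance of a buckled equilibrium when the clamp is tilted with respect to gravity is studied in \cite{GJNA}. The cross term that makes our storage function strict is of the type used in \cite{KOD,HJ}. The outer loop follows the small saturation and forwarding ideas of \cite{TEEL,MP}, and for the one--mode model alone those methods already lead one to expect a global stabilizer. Forwarding has been extended to semilinear infinite--dimensional systems \cite{VBP}. Since the inertia of the elastica depends on its configuration, we give a direct proof.

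Section \ref{sec2} describes the two models and brings them to a common form. Section \ref{sec3} contains the controller and the main result. Section \ref{sec4} examines the restrictions on force and load, and Section \ref{sec5} concludes. Technical properties of the models and the construction of solutions are left to the appendices.

\medskip
\noindent{\bf Notation:} We write $\sigma:=\tanh$. A prime denotes the derivative of a function of one variable, or the derivative along the beam. Integrals without limits are taken over $[0,L]$. Gradients and Hessians refer to the inner product $\ip{\cdot}{\cdot}$ of the configuration space $\cQ$, whose norm is $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ do not depend on the state, on time, or on the parameters $\epsilon$ and $\delta$ introduced below.

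\section{System Dynamics and Problem Formulation}
\label{sec2}

The beam has length $L>0$, bending stiffness $EI>0$, mass per unit length $\rA>0$ and tip mass $M\ge0$. The cart has mass $M_c>0$, position $z\in\rea$ and friction coefficient $R_3\ge 0$, and is driven by a force $\tau$. We set $M_b:=\rA L$ and $D_4:=M+M_b+M_c$, and denote the acceleration of gravity by $g$.

\subsection{One--mode model}

In \cite{PG,GBO} the deflection at height $x$ is $\theta\phi(x)$. We only assume that the mode shape is smooth and that
\begin{equation}
\label{phi}
\phi(0)=\phi'(0)=0,\qquad \phi''(0)>0,\qquad \phi'>0\ \text{ on }(0,L].
\end{equation}
The height $x_e(\theta)\in(0,L]$ of the tip is determined by $\int_0^{x_e}\sqrt{1+\theta^2\phi'^2}\,\dd x=L$. The reduced equations \cite[Proposition 1]{GBO} are
\begin{equation}
\label{onemode}
\begin{aligned}
D_\theta\ddot\theta+D_z\ddot z+\hal D_\theta'\dot\theta^2+R_1\dot\theta+V'(\theta)&=0,\\
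D_z\ddot\theta+D_4\ddot z+D_z'\dot\theta^2+R_3\dot z&=\tau,
\end{aligned}
\end{equation}
where $R_1\ge0$ and
\begin{gather*}
D_\theta:=\rA\int\phi^2+M\phi(x_e)^2+M(x_e')^2,\qquad D_z:=\rA\int\phi+M\phi(x_e),\\
V:=\frac{EI}{2}\int_0^{x_e}\frac{(\theta\phi'')^2}{(1+\theta^2\phi'^2)^3}\,\dd x-Mg(L-x_e).
\end{gather*}
These functions are defined for every $\theta\in\rea$. As in \cite{GBO}, we assume that the beam buckles, that is, $V''(0)<0$. For this model we put $q:=\theta$, $\cQ=\cH:=\rea$ and
\[
X(\theta):=\int_0^\theta D_z(a)\,\dd a,\qquad D_0(\theta)[w,w]:=D_\theta(\theta) w^2 .
\]

\subsection{Elastica model}

We now describe the same planar device without assuming any mode shape. The beam is inextensible and unshearable, and rotary inertia and contact are neglected. Let $q:=\vartheta$, where $\vartheta(s)\in\rea$ is the angle between the tangent and the vertical at arc length $s$. The configuration space is
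\[
\cQ:=\{\vartheta\in H^1(0,L)\mid\vartheta(0)=0\},\qquad\|\vartheta\|^2:=\int\vartheta'^2 .
\]
Let $\mu$ be the measure $\rA\,\dd s$ plus a point mass $M$ at $s=L$. The mass carried by the section $s$ is $m(s):=M+\rA(L-s)$, and we set $m_1:=\int m$. The potential energy, and the horizontal moment of mass relative to the cart, are
\[
V(\vartheta):=\frac{EI}{2}\|\vartheta\|^2-g\int m(1-\cos\vartheta),\qquad X(\vartheta):=\int m\sin\vartheta .
\]
Identify the plane with $\mathbb{C}$, the real axis pointing upwards. The point $s$ is then located at $iz+\int_0^se^{i\vartheta}$. For real or complex $w\in L^2(0,L)$ define
\[
|w|_\cH^2:=\int\Big|\int_0^sw\Big|^2\dd\mu(s),
\]
and let the velocity space $\cH$ be the completion of $\cQ$ in this norm. With $D_0(\vartheta)[w,w]:=|e^{i\vartheta}w|_\cH^2$, the kinetic energy is exactly
\begin{equation}
\label{kin}
\hal D_4\dot z^2+\dot z\dot X+\hal D_0(q)[\dot q,\dot q].
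\end{equation}
The model consists of the Euler--Lagrange equations for \eqref{kin} and $V$, with the force $\tau-R_3\dot z$ on the cart and the dissipation function $\hal R_1\|\dot q\|^2$. The latter is Kelvin--Voigt damping: the bending moment is $EI\vartheta'+R_1\dot\vartheta'$. For this model we always assume $R_1>0$.

The load is measured by the ratio of $g$ to its critical value
\begin{equation}
\label{g1}
g_1:=\min_{\xi\in\cQ\setminus\{0\}}\frac{EI\|\xi\|^2}{\int m\xi^2}.
\end{equation}
We assume that the beam buckles, that is, $g>g_1$. We denote by $g_c$ the minimum in \eqref{g1} under the additional constraint $\int m\xi=0$.

\subsection{A common form}

\begin{lemma}
\label{lem:form}
Let $Z:=z+X/D_4$ and $\tau=R_3\dot z+D_4u$. Both models take the form
\begin{equation}
\label{sys}
\dot p-\nabla_qT(q,\dot q)+R_1\dot q+\nabla V(q)=-u\nabla X(q),\qquad\ddot Z=u,
\end{equation}
where $T(q,w):=\hal D(q)[w,w]$, the symmetric bilinear form $D$ is given by
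\[
D(q)[w,w]:=D_0(q)[w,w]-\ip{\nabla X(q)}{w}^2/D_4,
\]
and $p\in\cQ$ is defined by $\ip{p}{\xi}=D(q)[\dot q,\xi]$ for all $\xi\in\cQ$. Moreover:
\begin{itemize}
\item[P1.] $V$ and $X$ are smooth, and $D(q)$ and $\ip{\nabla X(q)}{\cdot}$ extend to bounded forms on $\cH$ that depend smoothly on $q$. On bounded subsets of $\cQ$ these maps and their derivatives are bounded, and $D(q)$ is uniformly coercive on $\cH$.
\item[P2.] $T(q,w)+\|\nabla_qT(q,w)\|\le C\|w\|^2$ and $\|\nabla X(q)\|\le C$ for all $q,w\in\cQ$.
\item[P3.] $V(0)=X(0)=0$, $\nabla V(0)=0$, and $\nabla^2V(0)$ is not positive semidefinite.
\end{itemize}
In the one--mode model, $V'$ is bounded and $c\le D,D_z\le C$.
\end{lemma}

\begin{proof}
Equations \eqref{onemode} are also the Euler--Lagrange equations for \eqref{kin} and $V$, with the same force and dissipation function. The energy \eqref{kin} equals $\hal D_4\dot Z^2+T$. The net force $D_4u$ acts on $z=Z-X/D_4$, so its components along $Z$ and $q$ are $D_4u$ and $-u\nabla X$. This gives \eqref{sys}. Property P3 follows from the definitions and the buckling assumption. The other claims are verified in Appendix \ref{appa}.
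\end{proof}

The state is $x:=(q,\dot q,Z,\dot Z)$. It belongs to the energy space $\cX:=\cQ\times\cH\times\rea^2$, with the Hilbert norm $|\cdot|_\cX$. By P1, the passage from $(z,\dot z)$ to $(Z,\dot Z)$ and its inverse fix the origin and are Lipschitz on bounded sets. Stability statements are therefore the same in both sets of coordinates.

For the elastica, \eqref{sys} is understood in the weak sense. A \emph{solution} starting at $x_0=(q_0,w_0,Z_0,\dot Z_0)$ consists of $q\in H^1_{\rm loc}([0,\infty);\cQ)$, with $\dot q\in L^\infty_{\rm loc}([0,\infty);\cH)$, and $Z\in W^{2,\infty}_{\rm loc}([0,\infty))$. We require that $q,Z,\dot Z$ take their initial values and that, for almost every $t$, $\ddot Z=u$ and
\begin{equation}
\label{weak}
p(t)+R_1q(t)=p_0+R_1q_0+\int_0^tF\,\dd s,\qquad F:=\nabla_qT-\nabla V-u\nabla X,
\end{equation}
where $p_0$ is the momentum of $(q_0,w_0)$. By \eqref{weak}, $p$ has a continuous representative. By P1 and the density of $\cQ$ in $\cH$, $\dot q$ then has a representative that is weakly continuous in $\cH$, with $\dot q(0)=w_0$. We always use this one.

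\medskip
\noindent{\bf Problem formulation:} Find a smooth static feedback $u(x)$ under which the origin of \eqref{sys} is stable and attracts every initial condition in $\cX$.

\begin{remark}
\label{rem:pid}
The PID of \cite{GBO} acts on the output $k_a\dot z-k_u\dot X$, whose integral is $k_az-k_uX$. If $\theta_b\ne0$ is a buckled equilibrium, then $(\theta,z)=(\theta_b,k_uX(\theta_b)/k_a)$ is a rest point of that closed loop for all admissible gains. Hence that controller does not solve the problem above.
\end{remark}

\section{Energy Shaping Control}
\label{sec3}

After introducing the controller we analyse it in three steps. We show that the shaped potential has a single well, construct a strict storage function for the beam, and extend it to a Lyapunov function that includes the cart.

\subsection{Saturated PI controller}

The controller is
\begin{equation}
\label{con}
u=\psi(X)+K_P\dot X+v,\qquad
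\psi(X):=U\sigma\Big(\frac{K_IX}{U}\Big),\qquad
v:=\epsilon\big[\sigma(\dot Z)+\sigma(\epsilon Z)\big],
\end{equation}
with $U,K_I>0$, $0<\epsilon\le1$ and $K_P\ge0$. If $R_1=0$ we require $K_P>0$. This is a PI around each of the outputs $\dot X$ and $\dot Z$, in which three of the four terms are saturated. The first term changes the potential energy into
\[
V_d(q):=V(q)+\int_0^{X(q)}\psi(a)\,\dd a .
\]
The tuning uses two constants. For the one--mode model they are
\begin{equation}
\label{ubar1}
\bar u:=\sup_{\theta>0}\frac{-V'(\theta)}{D_z(\theta)},\qquad
\kappa:=\sup_{\theta>0}\frac{-V'(\theta)}{D_z(\theta)X(\theta)},
\end{equation}
which are positive and finite by Lemma \ref{lem:form}. For the elastica with $g_1<g<\frac\pi2g_1$ they are
\begin{equation}
\label{ubar2}
\bar u:=\sup_{0\le a<\pi/2}\frac{g\sin a-g_1a}{\cos a},\qquad\kappa:=\frac{10g_1}{m_1}.
\end{equation}
We impose
\begin{equation}
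\label{gains}
U>\bar u,\qquad K_I>\kappa\,\frac{U}{\bar u}\artanh\frac{\bar u}{U},
\end{equation}
and, for the elastica only,
\begin{equation}
\label{load}
g_1<g<\frac\pi2g_1,\qquad U\le g_1 .
\end{equation}

These conditions are compatible. The derivative of $(a+\cos a)/\sin a$ has the sign of $\sin a-a\cos a-1$, which increases on $(0,\pi)$ and vanishes at $\pi/2$. Thus $\frac\pi2\sin a\le a+\cos a$ on $[0,\pi]$, strictly at the end points. For $g<\frac\pi2g_1$ we get
\begin{equation}
\label{trig}
g\sin a-g_1\cos a<g_1a,\qquad0\le a\le\pi .
\end{equation}
The quotient in \eqref{ubar2} is therefore smaller than $g_1$. It is positive for small $a>0$ and tends to $-\infty$ as $a\to\pi/2$. Hence $0<\bar u<g_1$.

The second condition in \eqref{gains} says that $\psi(\bar u/\kappa)>\bar u$. Since $\psi$ is increasing and concave on $[0,\infty)$, it follows that
\begin{equation}
\label{sector}
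\psi(X)\ge(1+c)\min\{\bar u,\kappa X\}\quad\text{for }X\ge0,\qquad\text{and}\qquad K_I>\kappa .
\end{equation}

\subsection{Removal of the buckled equilibria}

We need two inequalities that hold for every ratio of tip mass to beam mass.

\begin{lemma}
\label{lem:ineq}
For all $\xi\in H^1(0,L)$,
\begin{equation}
\label{poin}
\min_{a\in\rea}\int m(\xi-a)^2\le\frac{4EI}{9g_1}\int\xi'^2 .
\end{equation}
In particular, $g_c\ge\frac94g_1$. Furthermore, $g_1\int s\,m(s)\,\dd s\le1.385\,EI$.
\end{lemma}

\begin{proof}
Test \eqref{g1} with $\sin(\pi s/2L)$. Since $\frac12-\frac2{\pi^2}>0.297$, this gives
\begin{equation}
\label{g1up}
g_1\le\frac{\pi^2EI}{4L^2(M+0.297M_b)} .
\end{equation}
As $\int sm=\hal L^2(M+M_b/3)$, the last claim follows from $\pi^2/(24\cdot0.297)<1.385$.

For \eqref{poin} take $a=\xi(L/3)$. On $[0,L/3]$, Wirtinger's inequality and \eqref{g1up} yield
\[
\int_0^{L/3}m(\xi-a)^2\le(M+M_b)\frac{4L^2}{9\pi^2}\int_0^{L/3}\xi'^2\le\frac{4EI}{9g_1}\int_0^{L/3}\xi'^2 .
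\]
On $[L/3,L]$ substitute $s=(L+2t)/3$ and let $\tilde\xi(t):=\xi(s)-a$. Then $\tilde\xi\in\cQ$, and $m(s)\le m(t)$ because $s\ge t$. By \eqref{g1},
\[
\int_{L/3}^Lm(\xi-a)^2\le\frac23\int m\tilde\xi^2\le\frac{2EI}{3g_1}\|\tilde\xi\|^2=\frac{4EI}{9g_1}\int_{L/3}^L\xi'^2 .
\]
Adding the two estimates proves \eqref{poin}. If $\int m\xi=0$ the minimum is attained at $a=0$, which gives the bound on $g_c$.
\end{proof}

\begin{lemma}
\label{lem:unique}
For the elastica, under \eqref{gains} and \eqref{load}, the only critical point of $V_d$ is $\vartheta=0$.
\end{lemma}

\begin{proof}
Suppose that $\vartheta\ne0$ is critical, and let $u_0:=\psi(X(\vartheta))$. Then $\vartheta$ is a classical solution of
\begin{equation}
\label{bvp}
EI\vartheta''+mf(\vartheta)=0,\qquad\vartheta(0)=\vartheta'(L)=0,\qquad f(a):=g\sin a-u_0\cos a .
\end{equation}
Both $|f|$ and $|f'|$ are bounded by $r:=\sqrt{g^2+u_0^2}$. Because of the saturation, $|u_0|<g_1$, so
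\[
r\le g_1\sqrt{1+\pi^2/4}<1.87g_1 .
\]

We first show that $\vartheta$ is strictly monotone. Assume $\vartheta'(s_0)=0$ for some $s_0\in[0,L)$, and let $\bar\vartheta$ be the mean of $\vartheta$ on $[s_0,L]$ with weight $m$. Multiplying \eqref{bvp} by $\vartheta-\bar\vartheta$ and integrating,
\[
EI\int_{s_0}^L\vartheta'^2=\int_{s_0}^Lm[f(\vartheta)-f(\bar\vartheta)](\vartheta-\bar\vartheta)
\le r\int_{s_0}^Lm(\vartheta-\bar\vartheta)^2\le\frac{4r}{9g_1}EI\int_{s_0}^L\vartheta'^2 .
\]
The last step is \eqref{poin} applied to $\xi(s)=\vartheta(\max\{s,s_0\})$. Since $4r<9g_1$, on $[s_0,L]$ the function $\vartheta$ equals a constant, which must be a zero of $f$. By uniqueness for the differential equation, $\vartheta$ is constant on $[0,L]$. Hence $\vartheta=0$, a contradiction.

As $V_d$ is even, we may assume $\vartheta'>0$ on $[0,L)$. Integrating \eqref{bvp} twice and using Lemma \ref{lem:ineq},
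\[
0<\vartheta(s)\le\frac r{EI}\int t\,m(t)\,\dd t<2.6<\pi,\qquad0<s\le L .
\]
On $[0,2.6]$ we have $\sin a\ge0.198a$. Consequently $X\ge0.198\int m\vartheta>0$, and $u_0>0$.

Next, $f(a)\le-u_0+ra$ for $a\ge0$. Therefore
\[
0<EI\vartheta'(0)=\int mf(\vartheta)\le-u_0m_1+\frac{1.87g_1}{0.198}X\le m_1(\kappa X-u_0).
\]
Thus $u_0<\kappa X$, and \eqref{sector} forces $u_0>\bar u$.

It follows that $f(a)<g_1a$ on $[0,\pi]$. On $[0,\pi/2)$ this is a consequence of \eqref{ubar2}. On $[\pi/2,\pi]$ it follows from \eqref{trig}, because $u_0\le g_1$ and $\cos a\le0$. Multiplying \eqref{bvp} by $\vartheta$, we obtain
\[
EI\|\vartheta\|^2=\int mf(\vartheta)\vartheta<g_1\int m\vartheta^2,
\]
which contradicts \eqref{g1}.
\end{proof}

The dynamic analysis requires a quantitative version of this fact. Let $n(q):=\min\{1,\|q\|\}$.

\begin{lemma}
\label{lem:well}
Consider either model under \eqref{gains}, and assume \eqref{load} for the elastica. Then $\nabla^2V_d(0)$ is coercive, and there is a smooth map $N:\cQ\to\cQ$ with bounded derivative such that
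\begin{equation}
\label{well}
V_d\ge c\,n\|q\|,\qquad\|N\|\le Cn,\qquad\ip{\nabla V_d}{N}\ge c\,n^2\qquad\text{on }\cQ .
\end{equation}
\end{lemma}

\begin{proof}
For the one--mode model, \eqref{ubar1} and \eqref{sector} give, for $\theta\ge0$,
\[
V_d'=V'+D_z\psi(X)\ge cD_z\min\{\bar u,\kappa X\}\ge c\min\{1,\theta\}.
\]
Since $V_d$ is even, all the claims hold with $N:=\sigma(\theta)$.

For the elastica we use $\int m\xi^2=\min_a\int m(\xi-a)^2+(\int m\xi)^2/m_1$ and \eqref{poin} to get
\[
\ip{\nabla^2V_d(0)\xi}{\xi}\ge\Big(1-\frac{4g}{9g_1}\Big)EI\|\xi\|^2+\Big(K_I-\frac g{m_1}\Big)\Big(\int m\xi\Big)^2\ge c\|\xi\|^2 .
\]
We claim that
\begin{equation}
\label{quad}
V_d(\vartheta)\ge c\|\vartheta\|^2,\qquad\|\nabla V_d(\vartheta)\|\ge c\|\vartheta\| .
\end{equation}
The function $V_d-\hal EI\|\vartheta\|^2$ is bounded and weakly sequentially continuous. The map $\nabla V_d-EI\vartheta$ has relatively compact range, since its values are the images of a bounded subset of $L^2$ under the adjoint of the compact embedding $\cQ\subset L^2$. Thus \eqref{quad} holds for large $\|\vartheta\|$. It holds for small $\|\vartheta\|$ by the bound on the Hessian.

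It remains to exclude a sequence $\vartheta_j$, with norms bounded above and away from zero, along which $\nabla V_d\to0$ or $\limsup V_d\le0$. In the first case a subsequence converges strongly to a nonzero critical point, contrary to Lemma \ref{lem:unique}. For the second case, note that $V_d$ is coercive and weakly lower semicontinuous. It therefore attains its minimum, and by Lemma \ref{lem:unique} it does so only at $0$. Then $\vartheta_j\to0$ weakly, so $V_d(\vartheta_j)-\hal EI\|\vartheta_j\|^2\to0$. This gives $\|\vartheta_j\|\to0$, again a contradiction.

Finally, $\nabla^2V_d$ is bounded on $\cQ$, because $\psi$ and $\psi'$ are bounded. By \eqref{quad}, the map $N:=\nabla V_d/\sqrt{1+\|\nabla V_d\|^2}$ has the required properties.
\end{proof}

\subsection{A strict storage function for the beam}

In this subsection and the next, the hypotheses of Lemma \ref{lem:well} are in force. To justify the differentiations for the elastica we first add a small inertia. That is, we replace $D(q)$ by
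\begin{equation}
\label{reg}
D(q)+\delta\ip{\cdot}{\cdot},\qquad0<\delta\le1,
\end{equation}
and redefine $T$ and $p$ accordingly. The closed loop is then an ordinary differential equation on $\cQ\times\cQ\times\rea^2$, whose right hand side is Lipschitz on bounded sets. Property P2 holds uniformly in $\delta$. The limit $\delta\to0$ is taken in Appendix \ref{appb}. For the one--mode model we simply set $\delta=0$.

Define
\[
H_u:=T+V_d,\qquad J:=\|\dot q\|^2+n(q)^2 .
\]

\begin{lemma}
\label{lem:W}
For a sufficiently small $\eta>0$, the function $W:=H_u+\eta\ip{p}{N(q)}$ satisfies, along the closed loop,
\begin{equation}
\label{W}
\hal H_u\le W\le2H_u,\qquad\min\{1,W\}\le CJ,\qquad\dot W\le-cJ+Cv^2 .
\end{equation}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality for the form $D$, together with P2, gives $\|p\|^2\le CT\le C\|\dot q\|^2$. Hence $|\ip pN|\le C(T+n^2)\le CH_u$, which proves the first claim. If $\|q\|\le1$ then $H_u\le CJ$, and otherwise $J\ge1$. This proves the second.

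The power balance of \eqref{sys}, \eqref{con} is
\[
\dot H_u=-R_1\|\dot q\|^2-K_P\dot X^2-v\dot X\le-c\|\dot q\|^2+Cv^2 .
\]
When $R_1=0$, which occurs only in the one--mode model, we used $K_P>0$ and $D_z\ge c$. Furthermore, by P2 and \eqref{well},
\begin{align*}
\frac{\dd}{\dd t}\ip pN&=\ip{\nabla_qT-R_1\dot q-(K_P\dot X+v)\nabla X-\nabla V_d}{N}+\ip{p}{\dot N}\\
&\le-cn^2+Cn(\|\dot q\|+|v|)+C\|\dot q\|^2\\
&\le-cn^2+C\|\dot q\|^2+Cv^2 .
\end{align*}
Multiply this by a small $\eta$ and add it to the power balance.
\end{proof}

Since $|v|\le2\epsilon$, we have $\dot W\le-c\min\{1,W\}+C\epsilon^2$. For small $\epsilon$ this gives
\begin{equation}
\label{enter}
\dot W\le-c\epsilon\qquad\text{whenever }W\ge\epsilon .
\end{equation}
Thus the set $\Omega:=\{W\le\epsilon\}$ is forward invariant, regardless of the motion of the cart. For small $\epsilon$ we also have
\begin{equation}
\label{inOm}
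\|q\|\le1,\qquad\|q\|^2+\|p\|^2\le CW\le CJ\qquad\text{on }\Omega .
\end{equation}

\subsection{Recovery of the cart}

The instability of the beam reverses the effect of $v$ on the cart at low frequencies. To make this precise, let
\[
b:=\nabla X(0),\qquad\xi_0:=[\nabla^2V_d(0)]^{-1}b,\qquad\gamma:=K_I\ip b{\xi_0}-1 .
\]

\begin{lemma}
\label{lem:y}
We have $\gamma>0$. On $\Omega$, the signal $y:=\dot Z+K_I\ip{p+R_1q}{\xi_0}+\gamma K_PX$ satisfies
\begin{equation}
\label{y}
(y-\dot Z)^2\le CW,\qquad\dot y=-\gamma v+O(J+v^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $A:=\nabla^2V_d(0)$. The Cauchy--Schwarz inequality for $A$ gives $\ip b\xi^2\le\ip b{\xi_0}\ip{A\xi}\xi$. Hence
\[
\ip{\nabla^2V(0)\xi}\xi=\ip{A\xi}\xi-K_I\ip b\xi^2\ge-\gamma\ip{A\xi}\xi,
\]
and P3 implies $\gamma>0$.

The first estimate in \eqref{y} follows from \eqref{inOm}. For $\|q\|\le1$, Taylor's formula gives
\begin{align*}
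K_I\ip{\nabla V_d}{\xi_0}&=K_I\ip bq+O(\|q\|^2)=\psi(X)+O(\|q\|^2),\\
K_I\ip{\nabla X}{\xi_0}&=1+\gamma+O(\|q\|).
\end{align*}
Using these relations and P2 in \eqref{sys}, we find
\[
K_I\ip{\dot p+R_1\dot q}{\xi_0}=-\psi(X)-(1+\gamma)(K_P\dot X+v)+O(J+v^2).
\]
Adding $\ddot Z+\gamma K_P\dot X=\psi(X)+(1+\gamma)K_P\dot X+v$ gives the second estimate.
\end{proof}

Set $\zeta:=\epsilon Z$ and $\omega:=\sqrt{1+y^2}$. Our Lyapunov function candidate is
\[
H_d:=S+\Lambda\,\omega W,\qquad S(\zeta,y):=\hal y^2+\gamma\ln\cosh\zeta+\eta_1\sigma(\zeta)\sigma(y).
\]
The weight $\omega$ allows the dissipation of the beam to absorb the error in \eqref{y} at any cart speed.

\begin{lemma}
\label{lem:Hd}
There are $\eta_1,\Lambda>0$ such that $S$ is bounded above and below by positive multiples of $y^2+\ln\cosh\zeta$ and, for all sufficiently small $\epsilon$,
\begin{equation}
\label{Hd}
\dot H_d\le-c\epsilon\min\{1,H_d\}\qquad\text{on }\Omega .
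\end{equation}
\end{lemma}

\begin{proof}
The first claim holds for small $\eta_1$, because $\sigma(\zeta)^2\le2\ln\cosh\zeta$. Let $h:=y\sigma(y)+\sigma(\zeta)^2$. Using $\sigma'=1-\sigma^2$ and $\sigma(y)^2\le y\sigma(y)$, we get
\begin{align*}
y\,\partial_\zeta S-\gamma[\sigma(y)+\sigma(\zeta)]\partial_yS
&=-\gamma y\sigma(y)+\eta_1\Big\{\sigma'(\zeta)y\sigma(y)-\gamma\sigma'(y)\sigma(\zeta)[\sigma(y)+\sigma(\zeta)]\Big\}\\
&\le-\gamma y\sigma(y)+\eta_1\Big\{\big(1+\tfrac32\gamma\big)y\sigma(y)-\tfrac\gamma2\sigma(\zeta)^2\Big\}.
\end{align*}
Fix $\eta_1$ so small that the right hand side is at most $-ch$. Treating $|y|\le1$ and $|y|\ge1$ separately, we also have
\begin{equation}
\label{elem}
|\partial_\zeta S|+|\partial_yS|\le C\min\{\omega,\sqrt{\omega h}\},\quad
\omega[\sigma(y)^2+\sigma(\zeta)^2]\le Ch,\quad\min\{1,S\}\le Ch .
\end{equation}

By \eqref{inOm} and \eqref{y},
\[
\dot\zeta=\epsilon y+O(\epsilon\sqrt J),\qquad v=\epsilon[\sigma(y)+\sigma(\zeta)]+O(\epsilon\sqrt J).
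\]
In particular, $\omega v^2\le C\epsilon^2(h+\omega J)$. For small $\epsilon$, Young's inequality then gives
\begin{equation}
\label{dS}
\dot S\le-c\epsilon h+C\epsilon\sqrt{\omega hJ}+C\omega(J+v^2)\le-c\epsilon h+C\omega J .
\end{equation}
Next, $|\dot\omega|\le|\dot y|\le C(\epsilon+J)$. Since $W\le CJ$ and $W\le\epsilon$ on $\Omega$, it follows that $W|\dot\omega|\le C\epsilon J$. With \eqref{W} we obtain, for small $\epsilon$,
\begin{equation}
\label{dW}
\frac{\dd}{\dd t}(\omega W)\le-c\,\omega J+C\omega v^2+C\epsilon J\le-c\,\omega J+C\epsilon^2h .
\end{equation}
The constants in \eqref{dS} and \eqref{dW} do not depend on $\epsilon$. Choosing first $\Lambda$ large and then $\epsilon$ small, we get $\dot H_d\le-c\epsilon h-\omega J$. The last inequality in \eqref{elem} and $W\le CJ$ now give \eqref{Hd}.
\end{proof}

\subsection{Main stability result}

\begin{proposition}
\label{main}
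Apply the force $\tau=R_3\dot z+D_4u$, with $u$ given by \eqref{con} and $K_P\ge0$, in either of the following cases.
\begin{itemize}
\item[(i)] The one--mode model \eqref{onemode}, with \eqref{phi}, $V''(0)<0$, $R_1\ge0$, $R_1+K_P>0$, and gains satisfying \eqref{gains}.
\item[(ii)] The elastica, with $R_1>0$, $g_1<g<\frac\pi2g_1$, and gains satisfying \eqref{gains} and $U\le g_1$.
\end{itemize}
Then there is $\epsilon_*>0$ with the following property. For each $\epsilon\in(0,\epsilon_*]$ there are $\alpha>0$ and a nondecreasing function $\Gamma$ such that every $x_0\in\cX$ gives rise to a unique solution on $[0,\infty)$, and
\begin{equation}
\label{decay}
|x(t)|_\cX\le\Gamma(|x_0|_\cX)\,|x_0|_\cX\,e^{-\alpha t},\qquad t\ge0 .
\end{equation}
In particular, the origin is \emph{globally asymptotically stable} and \emph{locally exponentially stable}.
\begin{itemize}
\item[(iii)] For the elastica with $R_1>0$ and $g_1<g<g_c$, take any $U>0$ and a sufficiently large $K_I$. Then, for small $\epsilon$, existence, uniqueness and \eqref{decay} hold for all $(q_0,w_0)$ in a neighbourhood of zero that does not depend on $\epsilon$, and for all $(Z_0,\dot Z_0)\in\rea^2$.
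\end{itemize}
\end{proposition}

\begin{proof}
We first prove \eqref{decay} for the ordinary differential equation, with the inertia \eqref{reg} in the case of the elastica, and in the norm $|x|_\delta^2:=|x|_\cX^2+\delta\|\dot q\|^2$. Below, $\Gamma$ denotes nondecreasing functions that may depend on $\epsilon$ but not on $\delta$.

Let $x_0\in\Omega$, and write the constant $c\epsilon$ in \eqref{Hd} as $2\alpha$. Since $(1+a)\min\{1,a\}\ge a$ for $a\ge0$,
\[
\frac{\dd}{\dd t}\big(H_de^{H_d}\big)\le-2\alpha H_de^{H_d},\qquad\text{so}\qquad H_d(t)\le H_d(0)e^{H_d(0)}e^{-2\alpha t}.
\]
On $\Omega$, by P1, \eqref{well} and \eqref{W}, the function $W$ is comparable to $\|q\|^2+|\dot q|_\cH^2+\delta\|\dot q\|^2$. Together with \eqref{y} and the bounds on $S$, this gives
\[
H_d\le\Gamma(|x|_\delta)|x|_\delta^2,\qquad|x|_\delta^2\le\Gamma(H_d)H_d .
\]
The estimate follows for $x_0\in\Omega$.

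Let $x_0\notin\Omega$. By \eqref{enter}, the solution stays outside $\Omega$ for a time at most $CW(0)/\epsilon$, during which $W\le W(0)$. By \eqref{well} and P1, this bounds $\|q\|$, $|\dot q|_\cH$, $\delta\|\dot q\|^2$ and $u$ in terms of $|x_0|_\delta$. Integrating $\ddot Z=u$, we see that $|x(t)|_\delta$ during this stage, and the duration of the stage, are at most $\Gamma(|x_0|_\delta)$. Afterwards the previous case applies. Since $x_0\notin\Omega$ implies $|x_0|_\delta\ge c\sqrt\epsilon$, the estimate holds after enlarging $\Gamma$. These bounds also exclude finite escape times.

This proves (i). Case (ii) follows by letting $\delta\to0$, as shown in Appendix \ref{appb}.

In case (iii), $\ip{\nabla^2V(0)\xi}\xi\ge EI(1-g/g_c)\|\xi\|^2$ whenever $\ip b\xi=\int m\xi=0$. Splitting a general $\xi$ along $b$ and $b^\perp$ and using Young's inequality, we see that $\nabla^2V_d(0)$ is coercive for large $K_I$. Then \eqref{well} holds with $N(q):=q$ on a small ball $\|q\|\le r_0\le1$, and Lemmas \ref{lem:W}--\ref{lem:Hd} hold on that ball with the same proofs. Choose $W_0>0$ such that $W>W_0$ when $\|q\|=r_0$. For small $\epsilon<W_0$, \eqref{enter} shows that $\{\|q\|<r_0,\ W<W_0\}$ is forward invariant. This set does not restrict $(Z,\dot Z)$, and the argument above applies inside it.
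\end{proof}

\begin{remark}
If $R_1>0$ one may take $K_P=0$. Then $|u|\le U+2\epsilon$ for all states. The controller does not contain $R_1$, and all constants in the proof are uniform when $R_1$ ranges over a compact set of admissible values. A single controller therefore works for such a set.
\end{remark}

\begin{remark}
If the input is the acceleration of the cart, as it is after the partial feedback linearization of \cite{GBO}, the equations are \eqref{sys} with $Z=z$ and $D=D_0$. Properties P1--P3 still hold, and so does Proposition \ref{main}.
\end{remark}

\section{Range of Applicability}
\label{sec4}

\subsection{Limits on the force and on the load}

In case (i), with $R_1>0$ and $K_P=0$, the bound on $|u|$ can be taken arbitrarily close to $\bar u$. No smaller bound works for every level of friction, whatever the controller.

\begin{proposition}
\label{pro:force}
Consider the one--mode model and let $0<u_1<\bar u$. For all sufficiently large $R_1$ there is a state of rest from which no measurable input with $|u|\le u_1$ drives $\theta$ to zero.
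\end{proposition}

\begin{proof}
By \eqref{ubar1}, there is a compact interval $\mathcal I\subset(0,\infty)$, with an interior point $\theta_1$, on which $V'+D_zu_1<0$. Start at rest at $\theta_1$. The signal $\nu:=\sqrt D\,\dot\theta$ satisfies
\[
\dot\nu=-R_1\nu/D-(V'+D_zu)/\sqrt D,
\]
so $|\nu|\le C/R_1$, with $C$ independent of $R_1$ and of the input. Define $\chi:=\nu/R_1+\int_{\theta_1}^\theta D^{-1/2}$. Then $\chi(0)=0$ and $\dot\chi=-(V'+D_zu)/(R_1\sqrt D)$. For large $R_1$, the inequality $|\chi|\le R_1^{-2}$ implies $\theta\in\mathcal I$, and hence $\dot\chi>0$. Therefore $\chi\ge0$ at all times, and for large $R_1$ this gives $\theta\ge\min\mathcal I>0$.
\end{proof}

The next result shows that the restriction on the load in case (ii) is inherent to shaping the potential by a function of $X$, and that the constant $\pi/2$ is not far from the best one.

\begin{proposition}
\label{pro:load}
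Consider the elastica with $M_b<M$. Let
\[
a_0:=\arccos\Big(-\frac{M_b}M\Big),\qquad\mathsf K:=\int_0^{a_0}\frac{\dd a}{\sqrt{2(\cos a-\cos a_0)}},
\]
and suppose that
\begin{equation}
\label{heavy}
\frac{gML^2}{EI}>\Big(\mathsf K+\frac1{2\mathsf K}\Big)^2 .
\end{equation}
Then, for \emph{every} continuous function $\psi:\rea\to\rea$, the potential $V_d$ has a nonzero critical point. If $M_b/M$ is sufficiently small, \eqref{heavy} holds for all $g\ge1.83\,g_1$.
\end{proposition}

\begin{proof}
For $u\in\rea$ write $g=r\cos\beta$ and $u=r\sin\beta$, with $|\beta|<\pi/2$. For $a\in[a_0,\pi]$ let $\varphi$ solve
\[
EI\varphi''+rm\sin\varphi=0,\qquad\varphi(L)=a,\qquad\varphi'(L)=0 .
\]
Put $\vartheta:=\varphi+\beta$ and define the continuous functions
\[
F_1(a,u):=\min_{[0,L]}\vartheta,\qquad F_2(a,u):=u-\psi\Big(\int m\sin\vartheta\Big).
\]
Clearly $F_1(\pi,u)=\pi+\beta>0$.

If $a<\pi$, then $\varphi$ initially decreases as $s$ moves from the tip towards the base. While it does so, we use $M\le m\le M+M_b\le M(1-\cos a)$ to obtain
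\begin{equation}
\label{speed}
\frac{EI}{2r}\varphi'(s)^2=\int_s^Lm\sin\varphi\,\varphi'\ge
\begin{cases}
M(\cos\varphi(s)-\cos a),&\varphi(s)\ge0,\\
M\cos\varphi(s),&-\pi/2\le\varphi(s)\le0 .
\end{cases}
\end{equation}
Thus $\varphi'$ cannot vanish again before $\varphi$ reaches $-\pi/2$. If $F_1\ge0$, then $\varphi\ge-|\beta|>-\pi/2$ everywhere. In that case $\vartheta$ is strictly increasing and $F_1=\vartheta(0)$.

Suppose $F_1(a_0,u)\ge0$. Integrating \eqref{speed} gives $L\sqrt{rM/EI}\le\mathsf K+|\beta|/\sqrt{2\cos\beta}$. Multiplying by $\sqrt{\cos\beta}\le1-\beta^2/4$, we get
\[
L\sqrt{\frac{gM}{EI}}\le\mathsf K-\frac{\mathsf K\beta^2}4+\frac{|\beta|}{\sqrt2}\le\mathsf K+\frac1{2\mathsf K},
\]
contrary to \eqref{heavy}. Hence $F_1(a_0,u)<0$ for all $u$.

Since $|\int m\sin\vartheta|\le m_1$, the function $F_2$ has the sign of $u$ when $|u|$ is large. By the Poincar\'e--Miranda theorem, $F_1$ and $F_2$ have a common zero. The corresponding $\vartheta$ is strictly increasing and solves \eqref{bvp} with $u_0=\psi(X(\vartheta))$. It is therefore a nonzero critical point of $V_d$.

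As $M_b/M\to0$ we have $g_1ML^2/EI\to\pi^2/4$, and $\mathsf K$ tends to the complete elliptic integral of modulus $1/\sqrt2$, which is $1.85407\ldots$ The threshold for $g/g_1$ thus tends to $1.827\ldots<1.83$.
\end{proof}

\subsection{The laboratory prototype}

For the mode shape of \cite{GBO}, $\phi'(x)$ is a positive multiple of $\sinh a+\sin a-0.9049(\cosh a-\cos a)$, where $a=1.1741\,x/L$. In this range $\sinh a+\sin a\ge2a$ and $\cosh a-\cos a\le1.01a^2$, so \eqref{phi} holds and case (i) applies.

For the elastica, \cite[Table 1]{GBO} gives $EI=9.594\cdot10^{-3}$, $L=0.305$, $M=0.0275$, $M_b=0.020496$ and $g=9.81$, in SI units. Wirtinger's inequality and $\xi(s)^2\le s\|\xi\|^2$ yield
\[
g_1\ge\frac{EI}{L^2(4M/\pi^2+M_b/6)} .
\]
With \eqref{g1up} we get $7.08<g_1<7.58$, so $1.29<g/g_1<1.39<\pi/2$ and case (ii) applies as well. Since $9.81\sin a-3\cos a<7.08a$ on $[0,\pi/2]$, we have $\bar u\le3$. For instance, the gains $U=7$ and $K_I=7100$ are admissible.

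\section{Conclusions and Future Research}
\label{sec5}

A saturated PI controller stabilizes the upright position of the flexible pendulum on a cart globally. For the model of \cite{GBO} the result allows beam friction and needs no detectability hypothesis. For the damped elastica it holds in the full energy space, for loads between $1$ and $\pi/2$ times the critical one.

The design has practical limitations. It needs the moment $X$ of the deformed beam, it cancels the friction of the rail, and it assumes an unbounded track. We have not estimated $\epsilon_*$, and a small $\epsilon$ means a slow return of the cart. No experiments were performed. On the theoretical side, the undamped elastica remains open. So does global stabilization under heavier loads, for which Proposition \ref{pro:load} indicates that another mechanism will eventually be needed.

\appendix

\section{Properties of the Models}
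\label{appa}

In both models, the Cauchy--Schwarz inequality gives $\ip{\nabla X}w^2\le(M+M_b)D_0[w,w]$. For the elastica this uses $\ip{\nabla X}w=\operatorname{Re}\int(\int_0^se^{i\vartheta}w)\,\dd\mu(s)$. Consequently
\begin{equation}
\label{schur}
\frac{M_c}{D_4}D_0\le D\le D_0 .
\end{equation}

\paragraph{One--mode model.}
By the implicit function theorem, $x_e$ is smooth and $x_e'=-A_1/A_2$, where
\[
A_1:=\int_0^{x_e}\frac{\theta\phi'^2}{\sqrt{1+\theta^2\phi'^2}}\,\dd x,\qquad A_2:=\sqrt{1+\theta^2\phi'(x_e)^2}\ge1 .
\]
We have $|A_1|\le\phi(L)$ and $|\theta A_1|\le L$, so $x_e'$ and $\theta x_e'$ are bounded. The total derivatives with respect to $\theta$ satisfy
\[
|A_1'|\le\int\phi'^2+\phi'(x_e)|x_e'|,\qquad|A_2'|\le|\phi'(x_e)+\theta x_e'\phi''(x_e)| .
\]
Hence $x_e''$ is bounded, and so are $D_\theta$, $D_z$ and their first derivatives. Also $D_\theta\ge\rA\int\phi^2>0$ and $D_z\ge\rA\int\phi>0$. With \eqref{schur}, this proves P1, P2 and the bounds on $D$ and $D_z$.

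It remains to bound
\[
V'=EI\int_0^{x_e}\frac{\theta\phi''^2(1-2\theta^2\phi'^2)}{(1+\theta^2\phi'^2)^4}\,\dd x+\Big[\frac{EI\,\theta^2\phi''(x_e)^2}{2A_2^6}+Mg\Big]x_e' .
\]
By \eqref{phi}, $cx\le\phi'(x)\le Cx$. The integral is therefore bounded by $C\int_0^\infty|\theta|(1+c\theta^2x^2)^{-3}\dd x\le C$. The same inequalities give $L\le Cx_eA_2$ and $c|\theta|x_e\le A_2$, whence $|\theta|\le CA_2^2$. Since $x_e'$ and $\theta x_e'$ are bounded, the second term is bounded too.

\paragraph{Elastica.}
Let $f\in H^1(0,L;\mathbb C)$ and $\hat w(s):=\int_0^sw$. Integration by parts gives $\int_0^sfw=f(s)\hat w(s)-\int_0^sf'\hat w$. Since $\rA\|\hat w\|_{L^2}^2\le|w|_\cH^2$, we obtain
\begin{equation}
\label{mult}
|fw|_\cH\le C\|f\|_{H^1}|w|_\cH .
\end{equation}
The space $H^1$ is a Banach algebra, so the maps $\vartheta\mapsto e^{\pm i\vartheta}\in H^1$ are smooth, and they and their derivatives are bounded on bounded sets. With \eqref{mult}, this gives the regularity claimed in P1. Coercivity follows from \eqref{schur} and $|w|_\cH\le C\|e^{-i\vartheta}\|_{H^1}|e^{i\vartheta}w|_\cH$.

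For P2, note that $|w|_\cH\le C\|w\|_{L^\infty}$ and that $\|\xi\|_{L^\infty}\le\sqrt L\|\xi\|$ for $\xi\in\cQ$. Differentiation in the direction $\xi$ replaces $e^{i\vartheta}w$ by $i\xi e^{i\vartheta}w$. Since $|e^{i\vartheta}|=1$, the resulting bounds on $T$, $\nabla_qT$ and $\nabla X$ do not depend on $\vartheta$.

\section{Solutions of the Elastica Model}
\label{appb}

Here $R_1>0$ and $\epsilon$ is fixed. By P1, the feedback $u$ and the map $F$ of \eqref{weak} are Lipschitz on bounded subsets of $\cX$.

\paragraph{A comparison estimate.}
Let $x_1,x_2$ be closed--loop solutions on $[0,t_*]$ with added inertias $\delta_1,\delta_2\in[0,1]$. Suppose that they share $q_0,Z_0,\dot Z_0$, and have initial momenta $p_{01},p_{02}$. In this paragraph $D$ denotes the inertia without the added term. The constants may depend on $t_*$ and on bounds for $x_j$ in $L^\infty(\cX)$ and for $\dot q_j$ in $L^2(\cQ)$. Put
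\begin{gather*}
e:=q_1-q_2,\qquad\Delta:=|x_1-x_2|_\cX,\qquad a(t):=\int_0^t\Delta,\\
\mathcal E:=\|e\|^2+a^2,\qquad\iota:=\delta_1+\delta_2+\|p_{01}-p_{02}\|^2 .
\end{gather*}
Subtract the two equations \eqref{weak}, pair the result with $\dot e\in L^2(\cQ)$, and integrate. By Fubini's theorem,
\begin{multline*}
\int_0^t\Big\{D(q_1)[\dot e,\dot e]+\big(D(q_1)-D(q_2)\big)[\dot q_2,\dot e]+\ip{\delta_1\dot q_1-\delta_2\dot q_2}{\dot e}\Big\}\dd s+\frac{R_1}2\|e(t)\|^2\\
=\ip{p_{01}-p_{02}}{e(t)}+\int_0^t\ip{F(x_1(s))-F(x_2(s))}{e(t)-e(s)}\,\dd s .
\end{multline*}
The second term in braces is $O(\|e\|\Delta)$, and the integral of the third is $O(\iota)$. The last integral is bounded by $Ca(t)\|e(t)\|+C\int_0^t\Delta\|e\|$. Coercivity of $D$, Young's inequality and $a^2=2\int_0^ta\Delta$ therefore give
\[
\int_0^t|\dot e|_\cH^2+\mathcal E(t)\le C\iota+C\int_0^t\Delta\sqrt{\mathcal E}.
\]
From $\ddot Z=u$ we get $|Z_1-Z_2|+|\dot Z_1-\dot Z_2|\le Ca$, so $\Delta\le|\dot e|_\cH+C\sqrt{\mathcal E}$. The inequalities of Young and Gronwall now yield
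\begin{equation}
\label{comp}
\sup_{[0,t_*]}\mathcal E+\int_0^{t_*}|\dot e|_\cH^2\le C\iota .
\end{equation}
Taking $\iota=0$ proves uniqueness.

\paragraph{Existence and decay.}
Given $x_0$, use the density of $\cQ$ in $\cH$ to choose initial velocities $w_{0\delta}\in\cQ$ such that $w_{0\delta}\to w_0$ in $\cH$ and $\delta\|w_{0\delta}\|^2\to0$ as $\delta\to0$. Let $x_\delta$ be the corresponding solutions with inertia \eqref{reg}. Their initial momenta converge to $p_0$, and $|x_\delta(0)|_\delta\to|x_0|_\cX$.

The estimate obtained in the proof of Proposition \ref{main} bounds $x_\delta$ in $L^\infty(\cX)$. Integration of \eqref{W} bounds $\dot q_\delta$ in $L^2(0,t_*;\cQ)$. Both bounds are uniform in $\delta$. By \eqref{comp}, on each interval $[0,t_*]$ the functions $q_\delta,Z_\delta,\dot Z_\delta$ converge uniformly, and $\dot q_\delta$ converges strongly in $L^2(\cH)$ and weakly in $L^2(\cQ)$. Also $\delta\dot q_\delta\to0$ in $L^2(\cQ)$.

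By the Lipschitz continuity of $D$, $F$ and $u$, the limit satisfies \eqref{weak} and $\ddot Z=u$. The decay estimate passes to the limit for almost every $t$, with $\Gamma(\cdot)$ replaced by $\Gamma(\cdot+1)$. In particular $\dot q\in L^\infty(\cH)$, so the limit is a solution. By the weak continuity of $\dot q$, \eqref{decay} holds for every $t\ge0$.

\end{document}
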